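\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mop}{\bar{\mathcal{T}}}

\title{Establishing Reverse General Value Functions \\ with a Single Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the main theorem of \citet{zhang2020learning} on Reverse General Value Functions (Reverse GVFs).
The theorem says that the expected reverse return, given the current state, converges to the unique fixed point of the reverse Bellman operator, and that this operator contracts a weighted maximum norm.
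The original proof treats the existence of the limit, its value, and the contraction separately, using a series expansion, Bayes' rule, and the spectral theory of nonnegative matrices.
We instead obtain the norm from one linear equation, whose solution is seen to be positive by inspecting its smallest entry.
The resulting contraction gives both the existence and the value of the limit.
The hypotheses are unchanged, the norm and the modulus are explicit, and the only result quoted is that an ergodic chain converges to its stationary distribution.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A General Value Function (GVF, \citealt{sutton2011horde}) summarizes the rewards that lie ahead of a state.
A Reverse GVF \citep{zhang2020learning} summarizes those collected on the way to it, and so encodes what its inventors call \emph{retrospective knowledge}.

Their running example is a microdrone on a cycle of four locations, \texttt{L1} to \texttt{L4}, with a charger at \texttt{L4}.
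At each step it tries to move to a uniformly chosen neighbor, and with probability $0.01$ it fails and stays put.
Having found it at \texttt{L1} at time $t$, we may ask for the expected energy spent since the last charge.
The answer depends on $t$ and on where the microdrone started.
Before storing it as one number per location, we must therefore settle the following.
\begin{question}
\label{q:limit}
Does the answer converge as $t$ grows, and can its limit be computed by iterating a Bellman operator?
\end{question}
Theorem~1 of \citet{zhang2020learning} says yes to both.
Two things stand in the way of the usual argument for discounted problems.
First, the discount may equal 1 at most states, so the operator need not contract the ordinary maximum norm.
Second, the law of the previous state given the current one changes with $t$, so the conditional expectations obey a recursion whose matrix changes at every step.

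In this paper, we remove each obstacle in a few lines.
For the first, we weight the norm by the solution of the reverse Bellman equation with all rewards set to 1.
The theorem's hypothesis already says that this solution exists, so only its sign needs checking.
For the second, we multiply the reverse return by the indicator of the current state instead of conditioning on that state.
The expectations then evolve by the reverse Bellman operator itself, up to an additive error that vanishes.
Both devices are classical, and we credit them in Section~\ref{sec:related}.
Our contribution is to show that, used in this order, they prove the whole theorem with no eigenvalues, no matrix series, and no separate existence argument.

\section{Background}
\label{sec:bg}
We use the setting and notation of \citet{zhang2020learning}.
A Markov Decision Process has finite state and action spaces $\mathcal{S}$ and $\mathcal{A}$, a transition kernel $p$, and an arbitrary initial distribution $\mu_0$.
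We fix a policy $\pi$, a reward function $r: \mathcal{S} \times \mathcal{A} \to \R$, and a discount function $\gamma: \mathcal{S} \to [0,1]$.
Given the history up to $S_t$, the action $A_t$ has law $\pi(\cdot | S_t)$.
Given the history up to $A_t$, a bounded reward $R_{t+1}$ with mean $r(S_t, A_t)$ and a next state $S_{t+1} \sim p(\cdot | S_t, A_t)$ are drawn independently.
We write $\mu_t(s) \doteq \Pr(S_t = s)$.

Functions on finite sets are column vectors, $\one$ is the all-ones vector, and inequalities and absolute values are taken entrywise.
We define
\[
P_\pi(s, s') \doteq \sum_a \pi(a|s) p(s'|s,a), \qquad
\tilde{P}_\pi((s,a), s') \doteq p(s'|s,a), \qquad
\Gamma \doteq \operatorname{diag}(\gamma).
\]
A vector $w > 0$ defines the weighted maximum norm $\|y\|_w \doteq \max_s |y(s)| / w(s)$.

The chain $P_\pi$ is \emph{ergodic} if it is irreducible and aperiodic.
It then has a unique stationary distribution $d_\pi$, and
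\begin{equation}
\label{eq:ergodic}
d_\pi > 0, \qquad P_\pi^\top d_\pi = d_\pi, \qquad \mu_t \to d_\pi \text{ for every } \mu_0
\end{equation}
\citep[Chapter~1 and Theorem~4.9]{levin2017markov}.
We set $D_\pi \doteq \operatorname{diag}(d_\pi)$ and let $\tilde{D}_\pi$ be the diagonal matrix, indexed by state-action pairs, with entries $d_\pi(s)\pi(a|s)$.

\section{Reverse General Value Function}
\label{sec:rgvf}
The \emph{reverse return} and the \emph{reverse Bellman operator} of \citet{zhang2020learning} are
\begin{align*}
\bar{G}_{t+1} &\doteq R_{t+1} + \gamma(S_t) \bar{G}_t, \qquad \bar{G}_0 \doteq 0, \\
\mop y &\doteq b + Q y, \qquad
b \doteq D_\pi^{-1} \tilde{P}_\pi^\top \tilde{D}_\pi r, \qquad
Q \doteq D_\pi^{-1} P_\pi^\top \Gamma D_\pi.
\end{align*}
For the microdrone, the reward is the energy used, and $\gamma$ is 0 at \texttt{L4} and 1 elsewhere.
Here are their assumption and their theorem, which answers Question~\ref{q:limit}.

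\begin{assumption}
\label{assu:ergodic}
$P_\pi$ is ergodic and $I - P_\pi^\top \Gamma$ is invertible.
\end{assumption}

\begin{theorem}[\citealp{zhang2020learning}]
\label{thm:main}
Let Assumption~\ref{assu:ergodic} hold.
Then $\bar{v}_\pi(s) \doteq \lim_{t \to \infty} \E[\bar{G}_t | S_t = s]$ exists for every state $s$, and
\begin{equation}
\label{eq:closed}
\bar{v}_\pi = D_\pi^{-1} (I - P_\pi^\top \Gamma)^{-1} \tilde{P}_\pi^\top \tilde{D}_\pi r.
\end{equation}
This vector is the only fixed point of $\mop$, and $\mop$ is a contraction in a weighted maximum norm.
\end{theorem}

The conditional expectation is defined for all large $t$, by Eq~\eqref{eq:ergodic}.
Appendix~\ref{sec:proof-main} contains the complete proof, in three steps.
Invertibility gives the fixed point.
The equation $w = \one + Qw$ gives the contraction.
The contraction gives the limit.

\textbf{The Norm.}
The proof shows that $\mop$ contracts $\|\cdot\|_w$ with modulus $\beta$, where
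\[
w = (I - Q)^{-1} \one, \qquad \beta = 1 - 1/\max_s w(s).
\]
Since $b = \one$ when $r \equiv 1$, the weight $w$ is itself a Reverse GVF, namely that of the unit reward.
For the microdrone, it is the limiting expected number of steps since the previous charge.
There $w = (\frac{3}{0.99}, \frac{4}{0.99}, \frac{3}{0.99}, 4)^\top$ and $\beta = 0.7525$.
Weights are needed in this example, because the row of $Q$ for \texttt{L2} sums to 1.

\textbf{Periodic Chains.}
If its moves never failed, the microdrone's chain would have period 2 and $\mu_t$ might not converge.
The same contraction covers this case as well.

\begin{proposition}
\label{prop:periodic}
Theorem~\ref{thm:main} remains true if ``ergodic'' is weakened to ``irreducible'' in Assumption~\ref{assu:ergodic}, with the limit at $s$ taken along the times $t$ for which $\mu_t(s) > 0$.
\end{proposition}

This is a supplement and plays no part in the proof of Theorem~\ref{thm:main}.
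Its proof, in Appendix~\ref{sec:proof-periodic}, also shows that the convergence $\mu_t \to d_\pi$ is only a convenience: a telescoping identity can replace it.

\section{Related Work}
\label{sec:related}
The closest work is the original proof of \citet{zhang2020learning}, which has three parts.
(1) For the existence of the limit, it refers to the argument for Lemma~1 of \citet{zhang2019generalized}.
That lemma concerns a followon trace with a constant discount below 1, and is proved by finding the limiting contribution of each lag and summing a matrix series.
(2) It identifies the limit by passing to the limit in Bayes' rule, as \citet{sutton2016emphatic} did for the followon trace while assuming existence.
(3) For the contraction, it uses the fact that $P_\pi^\top \Gamma$ has spectral radius below 1, transfers this bound to $Q$, and quotes a result of \citet{bertsekas1989parallel} that converts it into a weighted maximum norm.
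\citet{zhang2020provably} also draw on that book to treat the emphasis operator.
Our proof replaces (1) and (2) together by one recursion, and (3) by the inspection of one entry of $w$.
It uses none of these intermediate results.

Neighboring results cover different settings.
\citet{gupta2024past} prove existence and contraction for a backward value function with a constant discount, where the first obstacle of Section~\ref{sec:intro} does not arise.
\citet{zhang2022truncated} compute the limit for truncated followon traces, also with a constant discount.
\citet{satija2020constrained}, following \citet{morimura2010derivatives}, define backward values directly on the stationary reversed chain.

The devices we use have their own histories.
Weighting a maximum norm by expected termination times, and the inequality $w - \one \leq \beta w$, come from stochastic shortest path problems (\citealp{tseng1990solving}; \citealp[Proposition~2.2]{bertsekas1996neuro}).
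\citet{yu2018generalized} point out these weights for forward generalized Bellman operators.
In those treatments termination is first assumed or proved, and the weights are defined afterwards.
We skip that stage: invertibility supplies $w$, and the standard discrete minimum principle shows that it is positive.
This positivity is a known fact about M-matrices \citep[Chapter~6]{berman1994nonnegative}.
Propagating moments multiplied by state indicators is standard for Markov jump linear systems \citep[Chapter~3]{costa2005discrete}.
Finally, the identity used for Proposition~\ref{prop:periodic} is the familiar one behind the decrease of the $\chi^2$ divergence along a Markov chain.

\section{Conclusion}
In this paper, we proved the main theorem on Reverse GVFs from two equations, $w = \one + Qw$ and $y_{t+1} = b_t + Q y_t$.
The first makes the reverse Bellman operator a contraction.
The second says that the expected reverse returns, suitably scaled, iterate this contraction with a vanishing error.
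The explicit modulus may be useful in a finite-sample analysis of Reverse TD, which we have not attempted.

\newpage
\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}
\begin{proof}
\textbf{Step 1: the fixed point.}
The matrix $I - Q = D_\pi^{-1}(I - P_\pi^\top \Gamma) D_\pi$ is invertible.
So $\mop$ has exactly one fixed point, $v \doteq (I - Q)^{-1} b$, which is the right-hand side of Eq~\eqref{eq:closed}.

\medskip
\noindent\textbf{Step 2: the contraction.}
We have $Q \geq 0$ and $Q \one \leq D_\pi^{-1} P_\pi^\top d_\pi = \one$.
Let $w$ solve $w = \one + Qw$, and let $m$ be its smallest entry.
If $m \leq 0$, then $w \geq \one + m Q \one \geq (1 + m) \one$, contradicting the choice of $m$.
Hence $w > 0$, and
\[
0 \leq Qw = w - \one \leq \beta w, \qquad \text{where } \beta \doteq 1 - 1/\max_s w(s) \in [0, 1).
\]
For any $y$, it follows that $|Qy| \leq \|y\|_w \, Qw \leq \beta \|y\|_w \, w$.
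Thus $\mop$ is a $\beta$-contraction in $\|\cdot\|_w$.

\medskip
\noindent\textbf{Step 3: the limit.}
Let $y_t(s) \doteq \E[\bar{G}_t \I_{S_t = s}] / d_\pi(s)$.
The definition of $\bar{G}_{t+1}$ and the Markov property give
\begin{equation}
\label{eq:recursion}
d_\pi(s')\, y_{t+1}(s') = \sum_{s, a} \pi(a|s)\, p(s'|s,a) \Big( \mu_t(s)\, r(s,a) + \gamma(s)\, d_\pi(s)\, y_t(s) \Big).
\end{equation}
That is, $y_{t+1} = b_t + Q y_t$, where $b_t$ is $b$ with $\mu_t$ in place of $d_\pi$ inside $\tilde{D}_\pi$.
Since $\mu_t \to d_\pi$, we have $b_t \to b$.
Fix $\epsilon > 0$.
For all large $t$ we have $\|b_t - b\|_w \leq (1 - \beta)\epsilon$, so $y_{t+1} - v = Q(y_t - v) + (b_t - b)$ yields
\begin{equation}
\label{eq:error}
\|y_{t+1} - v\|_w - \epsilon \leq \beta \big( \|y_t - v\|_w - \epsilon \big).
\end{equation}
Iterating gives $\limsup_t \|y_t - v\|_w \leq \epsilon$.
Hence $y_t \to v$, and
\[
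\E[\bar{G}_t | S_t = s] = \frac{d_\pi(s)}{\mu_t(s)}\, y_t(s) \to v(s). \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:periodic}}
\label{sec:proof-periodic}
\begin{proof}
An irreducible finite chain still has a unique stationary distribution $d_\pi$, which is positive, and each state has $\mu_t(s) > 0$ for infinitely many $t$.
Steps 1 and 2 and Eq~\eqref{eq:recursion} therefore hold as before.

Let $h_t \doteq D_\pi^{-1} \mu_t$ and $c(s,a,s') \doteq d_\pi(s) \pi(a|s) p(s'|s,a)$.
Both state marginals of $c$ equal $d_\pi$, and
\begin{equation}
\label{eq:average}
d_\pi(s')\, h_{t+1}(s') = \sum_{s,a} c(s,a,s')\, h_t(s).
\end{equation}
Expanding the square and using these facts, we get
\[
\sum_{s,a,s'} c(s,a,s') \big( h_t(s) - h_{t+1}(s') \big)^2
= \sum_s d_\pi(s) h_t(s)^2 - \sum_s d_\pi(s) h_{t+1}(s)^2 .
\]
The right-hand side telescopes, so the left-hand side is summable over $t$.
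Thus $h_t(s) - h_{t+1}(s') \to 0$ whenever $c(s,a,s') > 0$.

Let $e_t(s) \doteq y_t(s) - h_t(s) v(s)$.
Eq~\eqref{eq:recursion} and $v = \mop v$ give
\[
(e_{t+1} - Q e_t)(s') = \sum_{s,a} \frac{c(s,a,s')}{d_\pi(s')} \big( h_t(s) - h_{t+1}(s') \big) \big( r(s,a) + \gamma(s) v(s) \big) \to 0 .
\]
So Eq~\eqref{eq:error} holds for all large $t$ with $e_t$ in place of $y_t - v$, and $e_t \to 0$.

On the support $U_t$ of $\mu_t$ we have $\E[\bar{G}_t | S_t = s] - v(s) = e_t(s) / h_t(s)$.
It remains to bound $h_t$ away from 0 on $U_t$.
Every transition from $U_t$ ends in $U_{t+1}$, so stationarity gives
\[
d_\pi(U_{t+1}) = d_\pi(U_t) + \sum_{s \notin U_t,\; s' \in U_{t+1}} d_\pi(s) P_\pi(s,s').
\]
The sequence $d_\pi(U_t)$ is nondecreasing and takes finitely many values, so the last sum is 0 for all large $t$.
From then on, by Eq~\eqref{eq:average}, each value of $h_{t+1}$ on $U_{t+1}$ is a convex combination of values of $h_t$ on $U_t$.
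The positive sequence $\min_{s \in U_t} h_t(s)$ is therefore eventually nondecreasing, and so bounded away from 0.
\end{proof}

\end{document}
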